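\documentclass{amsart}
\usepackage[marginratio=1:1]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\m}{\mathbf m}
\newcommand{\n}{\mathbf n}
\newcommand{\B}{\mathcal B}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title[Optimal Approximation without a Partition of Unity]
{Optimal Approximation Complexity of Neural Networks without a Partition of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Goverse, Hamdan and Tanner proved that constant-depth networks with ReLU and $x^2$
layers approximate the unit ball of $W^{n,\infty}([0,1]^d)$ to uniform accuracy
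$\epsilon$ with the optimal number $O(\epsilon^{-d/n})$ of parameters. We give a
simpler proof: cap each local Taylor polynomial by a paraboloid and take the maximum.
This needs no partition of unity and no local multiplications, and the number of $x^2$
units does not depend on $\epsilon$. The same construction covers unions of coordinate
subspaces and, after one substitution, attains the optimal order with ReLU alone.
\end{abstract}

\maketitle

\section{Introduction}

Uniform approximation of the unit ball of $W^{n,\infty}([0,1]^d)$ to accuracy $\epsilon$
takes at least of order $\epsilon^{-d/n}$ continuously selected parameters
\cite{devore}. Yarotsky \cite{yarotsky} came within a factor $\log(1/\epsilon)$ of this
bound using the activation $\ReLU(x)=\max\{0,x\}$, and rational activations lower the
factor to $\log\log(1/\epsilon)$ \cite{boulle}. Goverse, Hamdan and Tanner \cite{ght}
removed it with \emph{bi-activation} networks, in which each layer applies either ReLU
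or $x^2$. All three constructions multiply local Taylor polynomials by a partition of
unity, and so attach multiplication subnetworks to every point of a fine grid.

Here we prove the theorem of \cite{ght} by comparing the local polynomials instead of
averaging them. A fixed block of $x^2$ layers supplies all polynomials of bounded
degree, three ReLU units per grid point localize them, and a fixed block of ReLU layers
takes a maximum. Taylor's theorem is the only analytic input.

Throughout, $d,n\ge1$ are integers, $\epsilon\in(0,1)$, and $\B$ is the set of $f$ with
\[
\|f\|_{W^{n,\infty}([0,1]^d)}
=\max_{|\n|\le n}\ \operatorname*{ess\,sup}_{x\in[0,1]^d}|D^{\n}f(x)|\le1 .
\]
Derivatives of order less than $n$ are identified with their Lipschitz representatives.
A network has input $h_0=x$, hidden layers $h_{i+1}=\sigma_i(W_ih_i+b_i)$ and an affine
output. As in \cite{yarotsky,ght}, an architecture $M$ prescribes the units and the
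connections between them, its parameters $a$ are the biases and the weights of those
connections, and $M(a)$ is the function computed. The next two theorems give the
context and are not used in the proofs.

\begin{theorem}[Lower bound for continuous parameter selection, \cite{devore}]
\label{thm:devore}
Let $M:\R^p\to C([0,1]^d)$ be any map and let $a:\B\to\R^p$ be continuous. If
$\|f-M(a(f))\|_\infty\le\epsilon$ for all $f\in\B$, then
$p\ge C_1(d,n)\epsilon^{-d/n}$, where $C_1(d,n)>0$.
\end{theorem}

\begin{theorem}[ReLU networks, up to a logarithm, \cite{yarotsky}]\label{thm:yarotsky}
There is a ReLU architecture with at most $C_2(d,n)\epsilon^{-d/n}(1+\log(1/\epsilon))$
parameters that approximates every $f\in\B$ uniformly within $\epsilon$.
\end{theorem}

Our main contribution is a new proof of \cite[Theorem 1.3]{ght}. We include in the
statement the bounded depth obtained there, and the continuity needed for a comparison
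with Theorem~\ref{thm:devore}.

\begin{theorem}[Optimal order for bi-activation networks]\label{thm:main}
There are a bi-activation architecture $M$, with at most $C_3(d,n)\epsilon^{-d/n}$
parameters and depth depending only on $d$ and $n$, and a continuous affine map
$f\mapsto a(f)$ such that
\[
\max_{x\in[0,1]^d}|f(x)-M(a(f))(x)|\le\epsilon\qquad\text{for all }f\in\B .
\]
Moreover, the $x^2$ layers come first and depend on neither $f$ nor $\epsilon$.
\end{theorem}

The last sentence goes beyond \cite{ght}, where the number of $x^2$ units has order
$\epsilon^{-d/n}$. The proof is given in Section~\ref{sec:main}.

The shortest earlier proof that we know is that of \cite{ght}, which can be tidied by
using the hat functions of \cite{schmidt} as the partition of unity. Related results for
rectified powers go through global polynomial approximation \cite{li}, splines
\cite{belomestny} or finite elements \cite{he}. The devices used here have the following
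precedents. Gluing local approximants by maxima and minima is the idea of the lattice
proof of the Stone--Weierstrass theorem \cite{stone}. For Lipschitz functions,
McShane's maximum of cones \cite{mcshane} was turned into a ReLU network in \cite{beck}.
Petersen and Voigtlaender \cite{petersen} compute the monomials once for all cells and
cut off each local polynomial with ReLU units. Theirs is the architecture closest to
ours, but they add the pieces and obtain bounds in $L^p$ for $p<\infty$. Sorting cells
into boundedly many disjoint families goes back at least to Kolmogorov
\cite{kolmogorov}. In uniform approximation by networks, shifted approximants have been
combined by weights \cite{kohler,liu} and by medians \cite{lu,nagler}.

The construction extends in two directions. First, let $\bar\chi^d_{\deff}$ be the set
of points of $[0,1]^d$ with at most $\deff$ nonzero coordinates. Deleting units from the
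network recovers \cite[Theorem 1.5]{ght}.

\begin{theorem}[Optimal order: unions of coordinate subspaces]\label{thm:subspaces}
Let $1\le\deff<d$. If the error is measured only on $\bar\chi^d_{\deff}$, then
Theorem~\ref{thm:main} holds with at most $C_4(d,n)\epsilon^{-\deff/n}$ parameters.
\end{theorem}

Second, a bounded number of $x^2$ units can be emulated by ReLU units at an additive
logarithmic cost. This removes the logarithmic factor from Theorem~\ref{thm:yarotsky}.

\begin{theorem}[Optimal order: ReLU alone]\label{thm:relu}
There are a ReLU architecture $M$, with at most $C_5(d,n)\epsilon^{-d/n}$ parameters and
depth at most $C_5(d,n)(1+\log(1/\epsilon))$, and a continuous affine map
$f\mapsto a(f)$ such that $\|f-M(a(f))\|_\infty\le\epsilon$ for all $f\in\B$.
\end{theorem}

Whether a single activation can reach the optimal order was asked in \cite{ght}. We
claim no priority for the affirmative answer: see \cite{belomestny,liu} for other
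activations, and \cite{phase,nagler} for ReLU networks that do even better by selecting
their parameters discontinuously. Theorem~\ref{thm:relu} stays within the continuous
setting of Theorem~\ref{thm:devore}.

\section{Approximation power of capped Taylor polynomials}

The proof in \cite{ght} starts from Yarotsky's approximant $\sum_{\m}\phi_{\m}P_{\m}$.
It constructs a tensor-product partition of unity $\{\phi_{\m}\}$ and adds up the Taylor
errors over overlapping supports. It then expands each $P_{\m}$ into monomials, realizes
the factors of $\phi_{\m}$ by ReLU units, and builds a tree of multiplications for each
term. We replace the sum by a maximum. The error can then be checked one term at a
time, and the cutoffs need not satisfy any identity.

Fix $f\in\B$ and put
\[
F=f+1,\qquad N=\big\lceil d\,(n!\,\epsilon)^{-1/n}\big\rceil ,
\]
so that $0\le F\le2$. For $\m\in\{0,\dots,N\}^d$, let $P_{\m}$ be the Taylor polynomial
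of degree $n-1$ of $F$ at $\m/N$. Define the cap $s_{\m}$ and the capped polynomial
$g_{\m}$ by
\begin{equation}\label{eq:def}
s_{\m}(x)=3\big(d-\|Nx-\m\|_2^2\big),\qquad
g_{\m}=\ReLU\big(\min\{P_{\m},s_{\m}\}\big).
\end{equation}
If $x\in[0,1]^d$ and $s_{\m}(x)>0$, then $\|x-\m/N\|_1\le d/N$ by Cauchy--Schwarz.
Taylor's theorem, recalled in the appendix, therefore gives
\begin{equation}\label{eq:local}
|F(x)-P_{\m}(x)|\le\frac{(d/N)^n}{n!}\le\epsilon\qquad\text{whenever }s_{\m}(x)>0 .
\end{equation}

\begin{lemma}\label{lem:max}
For every $x\in[0,1]^d$ we have $|F(x)-\max_{\m}g_{\m}(x)|\le\epsilon$.
\end{lemma}

\begin{proof}
For each $\m$, either $s_{\m}(x)\le0$ or $P_{\m}(x)\le F(x)+\epsilon$. Since $F\ge0$,
both cases give $g_{\m}(x)\le F(x)+\epsilon$. For an integer point $\m$ nearest to $Nx$
we have $s_{\m}(x)\ge3(d-d/4)>2\ge F(x)$, hence also $P_{\m}(x)\ge F(x)-\epsilon$, and
so $g_{\m}(x)\ge F(x)-\epsilon$.
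\end{proof}

All the polynomials in \eqref{eq:def} can be read off one fixed layer, by a standard use
of polarization (compare \cite{li}).

\begin{lemma}\label{lem:squares}
For each $k\ge0$ there are $k$ consecutive $x^2$ layers such that every polynomial on
$\R^d$ of degree at most $2^k$ is an affine combination of the outputs $u_1,\dots,u_r$
of the last one.
\end{lemma}

\begin{proof}
For $k=0$ take the inputs. To pass from $k$ to $k+1$, put $u_0=1$ and append the layer
with units $(u_i\pm u_j)^2$, $0\le i,j\le r$. A monomial of degree at most $2^{k+1}$ is
a product of two monomials of degree at most $2^k$. It is thus a linear combination of
the functions $4u_iu_j=(u_i+u_j)^2-(u_i-u_j)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}, Optimal order for bi-activation networks}
\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:max} it suffices to compute $\max_{\m}g_{\m}-1$. Begin with the layers
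of Lemma~\ref{lem:squares} for $k=\lceil\log_2(n+1)\rceil$, so that all $s_{\m}$ and
$P_{\m}$ are affine in $u_1,\dots,u_r$. Two ReLU layers then produce every $g_{\m}$,
because
\begin{equation}\label{eq:three}
g_{\m}=\ReLU\big(\ReLU(s_{\m})-\ReLU(s_{\m}-P_{\m})\big).
\end{equation}
Indeed, the inner difference is $\min\{P_{\m},s_{\m}\}$ where $s_{\m}\ge0$, and both
sides vanish elsewhere.

Let $q=\lceil2\sqrt d\,\rceil$. If $g_{\m}(x)$ and $g_{\m'}(x)$ are both nonzero, then
$\|\m-\m'\|_2<2\sqrt d\le q$. Each residue class modulo $q$ thus contains at most one
$\m$ with $g_{\m}(x)\ne0$, and
\begin{equation}\label{eq:classes}
\max_{\m}g_{\m}=\max_{\mathbf c\in(\Z/q\Z)^d}\ \sum_{\m\equiv\mathbf c}g_{\m}.
\end{equation}
The right side is a maximum of only $q^d$ nonnegative numbers. Pad them with zeros to a
power of two and compare them in pairs, using $\max\{v,w\}=\ReLU(v-w)+\ReLU(w)$ for
$w\ge0$. This takes $\lceil d\log_2q\rceil$ ReLU layers, the first of which absorbs the
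sums into its weights. The output bias is $-1$.

The depth depends only on $d$ and $n$. Each $\m$ contributes the three units in
\eqref{eq:three}, with $2r+5$ parameters, and at most two outgoing weights. The number
of remaining parameters does not depend on $N$. Since $N+1\le(d+2)\epsilon^{-1/n}$, the
total is at most
\begin{equation}\label{eq:count}
(2r+7)(N+1)^d+C(d,n)\le C_3(d,n)\,\epsilon^{-d/n}.
\end{equation}
Finally, fix one expression for each monomial in terms of $u_1,\dots,u_r$. Only the
parameters of the units $\ReLU(s_{\m}-P_{\m})$ then depend on $f$, and they are affine
in the numbers $D^{\n}f(\m/N)$, $|\n|<n$.
\end{proof}

The residue classes serve only to bound the depth. Comparing all the $g_{\m}$ in pairs
also costs $O(N^d)$ parameters. That already proves \cite[Theorem 1.3]{ght} as it is
worded there, without a condition on depth.

\begin{remark}
Our depth is $O(\log(n+1)+d\log(d+1))$, while the proof in \cite{ght} gives
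$O(\log(n+d))$. If the latter is wanted, one can use $d+1$ diagonally shifted grids, in
the manner of \cite{kolmogorov}. Take the centres $y=\m-\frac{j}{d+1}(1,\dots,1)$ with
$\m\in\{0,\dots,N+1\}^d$ and $0\le j\le d$, and sort them into classes by $j$. Expand
$F$ at the point of the cube nearest to $y/N$, and use the caps
\[
s_y(x)=4-4\sum_{i=1}^d(2Nx_i-2y_i)^{2d^2}.
\]
Now $s_y(x)>0$ forces $\|Nx-y\|_\infty<1/2$. This gives \eqref{eq:local} and leaves at
most one nonzero term in each class. For each $i$, at most one $j$ has
$\operatorname{dist}(Nx_i+\frac j{d+1},\Z)>\frac d{2d+2}$. Hence some $y$ satisfies
$\|Nx-y\|_\infty\le\frac d{2d+2}$, and then $s_y(x)\ge4-4d(1+1/d)^{-2d^2}>2$ by
Bernoulli's inequality. The same proof now gives depth
$\lceil\log_2(n+2d^2)\rceil+2+\lceil\log_2(d+1)\rceil$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:subspaces}, Optimal order: unions of coordinate
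subspaces}

\begin{proof}[Proof of Theorem \ref{thm:subspaces}]
Keep only those $\m$ with at most $\deff$ nonzero entries. The upper bound in
Lemma~\ref{lem:max} holds term by term. The lower bound uses only an integer point
nearest to $Nx$, and for $x\in\bar\chi^d_{\deff}$ this point is kept, because rounding
preserves zero coordinates. So the error on $\bar\chi^d_{\deff}$ is still at most
$\epsilon$, while $(N+1)^d$ in \eqref{eq:count} may be replaced by
$\binom d{\deff}(N+1)^{\deff}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:relu}, Optimal order: ReLU alone}

We use Yarotsky's approximation of the square \cite[proof of Proposition 2]{yarotsky}.
If $T^j$ is the $j$th iterate of $T(t)=2\,\ReLU(t)-4\,\ReLU(t-\frac12)$ and
$S_J(t)=t-\sum_{j=1}^J4^{-j}T^j(t)$, then
\[
0\le S_J(t)-t^2\le4^{-J-1}\qquad\text{for }t\in[0,1].
\]
The pair $(T^j,S_j)$ is a linear function of the three units $\ReLU(T^{j-1})$,
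$\ReLU(T^{j-1}-\frac12)$ and $\ReLU(S_{j-1})$, and $|t|=\ReLU(t)+\ReLU(-t)$. Hence $J+1$
ReLU layers of width at most three compute $R^2S_J(|t|/R)$, which is within $R^24^{-J}$
of $t^2$ on $[-R,R]$.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Implied constants depend only on $d$ and $n$. Take the network of
Section~\ref{sec:main} for accuracy $\epsilon/2$. Choose $R=R(d,n)$ so that the inputs
of its $x^2$ units have modulus at most $R-1$ on the cube, and replace each of these
units by the ReLU network just described. The $x^2$ layers are fixed and $t^2$ is
Lipschitz on $[-R,R]$. By induction on the layer, for $J\ge J_0(d,n)$ the new inputs
stay in $[-R,R]$ and the outputs move by $O(4^{-J})$.

The coefficients of $P_{\m}$ and $s_{\m}$ are $O(N^2)$ in the monomial basis, and
therefore also in terms of $u_1,\dots,u_r$. By \eqref{eq:three}, each $g_{\m}$ moves by
$O(N^24^{-J})$ and remains nonnegative. The last layers thus still compute the right
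side of \eqref{eq:classes}, which moves by $O(N^{d+2}4^{-J})$. This is at most
$\epsilon/2$ for some $J=O(1+\log(1/\epsilon))$.

The substitution does not depend on $f$. It adds $O(J)$ parameters and at most triples
the number of weights entering the first layer of \eqref{eq:three}. The total is
$O(\epsilon^{-d/n}+J)=O(\epsilon^{-d/n})$.
\end{proof}

\section{Conclusions}

The optimal order $O(\epsilon^{-d/n})$ for bi-activation networks follows from one
observation: no capped Taylor polynomial exceeds the target by more than $\epsilon$, and
at each point one of them comes within $\epsilon$ of it. From the argument of
\cite{yarotsky,ght} we keep Taylor's theorem and polarization. The partition of unity,
the summation of errors and the multiplication trees at the grid points are no longer
needed. Since the squares are confined to a fixed block, they serve to bound the depth
but are not needed for the order of the parameter count.

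We have not optimized the constants in $d$ and $n$, or the size of the weights, which is
$O(\epsilon^{-2/n})$. It would be natural to do both, and to look for an equally short
argument in norms that also control derivatives, where our termwise comparison does not
apply.

\section*{Appendix}

The form of Taylor's theorem used in \eqref{eq:local} is the same as in
\cite{yarotsky,ght}: for $f\in\B$ and $x,y\in[0,1]^d$,
\[
\Big|f(x)-\sum_{|\n|<n}\frac{D^{\n}f(y)}{\n!}(x-y)^{\n}\Big|\le\frac{\|x-y\|_1^n}{n!}.
\]
The left side does not change when $f$ is replaced by $F=f+1$.

\begin{proof}
If $f$ is smooth near the segment from $y$ to $x$, the Lagrange remainder is at most
$\sum_{|\n|=n}|(x-y)^{\n}|/\n!$, which equals the right side by the multinomial theorem.
For general $f$ and interior points $x,y$, apply this to mollifications of $f$. Their
derivatives of order $n$ are bounded by $1$ near the segment, and their lower
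derivatives converge pointwise to those of $f$, which are continuous. Continuity in $x$
and $y$ extends the inequality to the closed cube.
\end{proof}

\end{document}
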